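# One classifier for every radius: coping with label shift of unknown size

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributionally robust optimisation (DRO) protects a classifier against all label distributions in a KL ball, but the radius must be chosen in advance. Can a single classifier be nearly optimal at many radii at once? Suppose that some probabilistic model matches the training label frequencies on average and has log-loss at most $\Delta\ge1$ on every class. We show that, for any model class and any $r_0>0$, one randomised mixture of experts comes within $O(\sqrt{\Delta/r_0})$ of the best robust risk in the class at every radius $r\ge r_0$. The bound does not depend on the number of labels, needs no test sample, and is tight in the worst case up to a constant. Without the log-loss assumption, the worst-case gap is exactly $1/e$. For balanced labels and finitely many experts, the gate can be learned from a number of examples per class that is logarithmic in the number of labels. Tuning the radius is no substitute: on some problems with $\Delta=\log3$, every exact DRO solution has a constant gap. Finally, we characterise the families of data distributions on which the gap vanishes as $r_0\to\infty$, uniformly over bounded losses and model classes.

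## 1 Introduction

Under label shift, class frequencies change between training and deployment while the class-conditional distributions stay fixed (Saerens et al., 2002). A model used in many environments meets many such shifts. Zhang et al. (2021) asked whether one classifier can serve them all, and proposed minimising the worst risk over a KL ball around the training label distribution.

This leaves the radius to be chosen, although a learner who does not know the direction of the shift rarely knows its size. Zhang et al. accordingly evaluate each model on a whole range of test radii. They find that the training radius is a poor guide to the resulting robustness, and suggest that the explanation involves both the model class and the data. We study the underlying question: *when can one classifier match, at every radius, the model trained for that radius?*

There is an obvious obstacle. Suppose that model A is perfect except on a tiny set of classes, where it always fails, and that model B has error $1/2$ on every class. Then A is better at moderate radii and B at very large ones. Every fixed mixture of the two loses nearly $1/4$ somewhere.

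One could let the input decide which model to use. But the router may misidentify most labels, and its decisions may be correlated with the experts' mistakes. We overcome both problems by routing on a scalar statistic that varies little *within every class*. A model with bounded per-class log-loss supplies such a statistic, even if its accuracy is low.

**Summary of contributions**

1. Given a model that matches the label frequencies and has per-class log-loss at most $\Delta\ge1$, we construct one randomised classifier that is within $5\sqrt{\Delta/r_0}$ of optimal at all radii $r\ge r_0$ (Theorem 4). For balanced labels and finitely many experts, its gate is learned by solving one linear system (Theorem 5).
2. We prove a matching worst-case lower bound, and show that the worst-case gap without the assumption is $1/e$ (Theorem 6). Exact DRO can have a constant gap whatever its training radius (Theorem 7).
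3. We show that the gap vanishes for all bounded losses and model classes exactly when shifts of different magnitudes can be told apart from one input (Theorem 8).
4. For balanced classification in which each class overlaps at most $D$ others, one classifier is within a factor $O(\sqrt D)$ of optimal at all radii, including zero. This order is tight (Proposition 9).

## 2 Background and problem formulation

A *data distribution* consists of a positive label distribution $p$ on $[L]$ and class-conditionals $P_1,\dots,P_L$. It is *balanced* if $p$ is uniform. We write $P_\pi=\sum_y\pi_yP_y$, and use $\mathbb E_y$ and $\mathbb E_\pi$ for expectations under $P_y$ and $P_\pi$. Logarithms are natural.

A predictor $h$ maps inputs to actions, possibly at random. For a loss $\ell(a,x,y)\in[0,1]$, its per-class risks are $\ell_y(h)=\mathbb E_y\,\ell(h(X),X,y)$. *Classification* means that the actions are labels and the loss is the 0-1 loss. For a nonempty model class $\mathcal H$ and $r\in[0,\infty]$, define

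$$R_r(h)=\max_{\mathrm{KL}(\pi\|p)\le r}\sum_y\pi_y\ell_y(h),\qquad V(r)=\inf_{g\in\mathcal H}R_r(g).$$

Thus $R_0$ is the ordinary risk and $R_\infty$ is the worst per-class risk.

**Definition 1.** The *gap* of a predictor and the *price* of not knowing the radius are

$$\mathrm{Gap}(h;r_0)=\sup_{r\in[r_0,\infty]}\{R_r(h)-V(r)\},\qquad \mathrm{Price}(r_0)=\inf_h\mathrm{Gap}(h;r_0).$$

The infimum is over all randomised predictors.

Earlier work treats the radius in three ways.

**(1) Fixed radius.** One minimises $R_r$ for a chosen $r$ (Zhang et al., 2021). The case $r=\infty$ is group DRO with labels as groups (Mohri et al., 2019; Sagawa et al., 2020).

**(2) Information at deployment.** Wei et al. (2023) reuse one network but compute a new logit adjustment for each radius. With unlabelled test data, one can estimate the shift (Lipton et al., 2018) or reweight a set of experts (Zhang et al., 2022).

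**(3) Unknown radius.** Soft robustness (Ben-Tal et al., 2010) and robust satisficing (Long et al., 2023) give guarantees that degrade with the size of the shift. We work in this setting, but require the guarantee to track the optimum $V(r)$.

| Setting | Worst-case gap over $r\ge r_0$ | Result |
|---|---|---|
| Best predictor, no assumption | exactly $1/e$ | Theorem 6 |
| Best predictor, Assumption 1 below | $\Theta(\min\{1,\sqrt{\Delta/r_0}\})$ | Theorems 4 and 6 |
| Best exact DRO solution, $\Delta=\log3$ | at least $1/10$ | Theorem 7 |

*Table 1: The cost of not knowing the radius. Worst cases range over all numbers of labels.*

We use two standard facts. All proofs are in the appendices.

**Lemma 1.**

(a) For every $f\in\mathbb R^L$, $\langle\pi,f\rangle\le\mathrm{KL}(\pi\|p)+\log\langle p,e^f\rangle$. In particular, if $0<p(B)<1$, then
$$\pi(B)\le\frac{\mathrm{KL}(\pi\|p)+\log2}{\log(1/p(B))}.$$

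(b) $V$ is nondecreasing and concave, and $V(r+u)\le V(r)+u/r$ for $r>0$ and $u\ge0$.

## 3 Algorithm: gating between radii

The gate is built from an auxiliary model $q$.

**Assumption 1.** The function $q$ takes values in $[0,1]^L$, with $\sum_yq_y(x)\le1$. For some $\Delta\ge1$ and every label $y$,
$$\mathbb E_p\,q_y(X)\le p_y,\qquad \mathbb E_y\log\frac1{q_y(X)}\le\Delta.$$

The first inequality holds for the true posterior. It also holds for any softmax model whose bias terms are stationary for the population cross-entropy. If it holds only up to a factor $c>1$, one may divide $q$ by $c$ and add $\log c$ to $\Delta$. The second inequality allows the top prediction of $q$ to be wrong on most inputs.

---

**Algorithm 1:** RadiusGate$(\mathcal H,q,W)$, for an integer $W\ge5$

1. For $i=0,\dots,W$, choose $g_i\in\mathcal H$ minimising $p(B_i)$, where $B_i=\{y:\ell_y(g_i)>i/W\}$. Set $s_i=\log(1/p(B_i))$.
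2. Set $u=\mathbf 1+\sum_{i:B_i\ne\emptyset}\mathbf 1_{B_i}/p(B_i)$.
3. Set $w=(I-C/4)^{-1}u$, where $C_{yy'}=\mathbb E_y\,q_{y'}(X)$.
4. On input $x$, compute $Z(x)=\log\langle q(x),w\rangle$ and draw a fresh $U\sim\mathrm{Unif}[0,W)$.
5. Round $Z(x)$ up to the grid $U+W\mathbb Z$. Predict with the first expert $g_i$ whose $s_i$ exceeds the rounded value.

---

If $Z(x)=-\infty$, the algorithm uses $g_0$. We now explain the steps.

### 3.1 Choosing the experts

Expert $g_i$ has risk at most $i/W$ outside an exceptional set of mass $e^{-s_i}$. The minimum in step 1 is attained because there are finitely many sets of labels. Also $s_0\le\dots\le s_W=\infty$. Write $\iota(T)=\min\{i:s_i>T\}$.

**Lemma 2.** For every $T\in[0,\infty)$, we have $\iota(T)/W\le V(T)+1/W$.

If the label $y$ were known, we could use expert $\iota(\log u_y)$, whose exceptional set does not contain $y$. By Lemma 1(a), an adversary of radius $r$ cannot make $\log u_y$ much larger than $r$ on average. The resulting risk would therefore be close to $V(r)$ for large $r$.

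### 3.2 Making the weights predictable

The difficulty is that two easily confused labels may have very different values of $u_y$. Step 3 spreads weight between such labels while preserving the total up to a constant. It is an instance of the iteration of Rubio de Francia (1984) from harmonic analysis.

**Lemma 3.** Under Assumption 1, $w\ge u$ and $\langle p,w\rangle\le2W+2$. Moreover, with $z_y=\log w_y$,
$$\mathbb E_y|Z(X)-z_y|\le\Delta+2\qquad\text{for every }y.$$

When $W\gg\Delta$, the numbers $Z(X)$ and $z_y$ usually round to the same grid point. The gate then acts as if it knew the label, and its choice is nearly independent of the input within each class.

### 3.3 Robustness analysis

**Theorem 4.** Under Assumption 1, for any loss in $[0,1]$ and any $\mathcal H$, the output $h$ of Algorithm 1 has the following properties.

(a) Simultaneously for all $r\in[0,\infty]$,
$$R_r(h)\le V(r+W)+\frac{\Delta+3}{W}.$$

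(b) Simultaneously for all $g\in\mathcal H$ and $t\ge0$,
$$p\Big\{y:\ell_y(h)>t+\frac{\Delta+3}W\Big\}\le e^{2W}\,p\{y:\ell_y(g)>t\}.$$

(c) If $r_0>0$ and $W=\max\{5,\lceil2\sqrt{\Delta r_0}\rceil\}$, then $\mathrm{Gap}(h;r_0)\le5\sqrt{\Delta/r_0}$.

Part (b) makes no reference to KL divergence. It says that the per-class risk profile of one predictor approximately dominates that of every model in $\mathcal H$, with distortions independent of $L$.

### 3.4 Learning the gate

In practice, $\mathcal H$ may be a finite set of networks trained at different radii. Take two independent held-out batches, each with $m$ examples per class. Use the first to estimate the risks in step 1, and the second to estimate $C$. Although the gate has $L$ weights, $m$ need only grow logarithmically with $L$.

**Theorem 5.** Suppose that $p$ is uniform, $\mathcal H$ is finite, Assumption 1 holds, and $\mathcal H$ and $q$ are fixed independently of the held-out data. With probability at least $1-\delta$, the resulting predictor $\hat h$ satisfies, for all $r\in[0,\infty]$,
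$$R_r(\hat h)\le V(r+W)+\frac{\Delta+5}{W}+4\sqrt{\frac{\log(7L|\mathcal H|/\delta)}{2m}}.$$

### 3.5 Discussion and comparison to existing algorithms

The guarantees of Zhang et al. (2021) and Wei et al. (2023) concern one radius at a time. Classifiers produced by either method can serve as experts in Theorem 5, which then approximately attains the lower envelope of their robustness curves.

The closest gating result that we know is that of Mansour et al. (2008). They combine domain experts into one predictor that is accurate on every mixture of the domains. Their domains share a target function, and their gate uses the domain densities. Our classes can demand conflicting predictions at the same input, and our benchmark changes with the radius.

## 4 Optimality results

### 4.1 Lower bounds

**Theorem 6.**

(a) There is an absolute constant $c>0$ with the following property. For all $\Delta\ge1$ and $r_0>0$, there is a balanced classification problem whose true posterior satisfies Assumption 1 and for which, with $\mathcal H$ the set of all classifiers,
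$$\mathrm{Price}(r_0)\ge c\min\{1,\sqrt{\Delta/r_0}\}.$$

(b) Every problem has $\mathrm{Price}(0)\le1/e$. For every finite $r_0\ge0$, the supremum of $\mathrm{Price}(r_0)$ over balanced classification problems equals $1/e$.

Thus, in the worst case, the conflict between radii disappears precisely when they are large compared with the log-loss. Unlimited model capacity alone does not remove it.

### 4.2 Tuning the radius does not suffice

**Theorem 7.** For every $r_0\ge1$, there is a balanced classification problem whose true posterior satisfies Assumption 1 with $\Delta=\log3$, and for which the following holds. Let $\mathcal H$ be the set of all randomised classifiers. For every $s\in[0,\infty]$, every exact minimiser $h\in\mathcal H$ of $R_s$ has $\mathrm{Gap}(h;r_0)\ge1/10$.

On the same problem, Algorithm 1 has gap $O(r_0^{-1/2})$. Exactness matters here: giving up a vanishing amount at one radius can gain a constant at another.

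### 4.3 Which data distributions allow a single predictor?

The *overlap* of two distributions is one minus their total variation distance. For $s>0$ and $\kappa>1$, define

$$\omega(s,\kappa)=\sup\big\{1-\mathrm{TV}(P_\pi,P_{\pi'}):\ \pi\le e^sp,\ \ p(\operatorname{supp}\pi')\le e^{-\kappa s}\big\},$$

with $\sup\emptyset=0$. This is small when one input suffices to distinguish a shift of magnitude at most $s$ from a shift onto much rarer labels. Let $\mathrm{Price}^*(r_0)$ be the supremum of $\mathrm{Price}(r_0)$ over all action sets, losses in $[0,1]$ and model classes.

**Theorem 8.** For any family $\mathfrak F$ of data distributions, with arbitrary finite numbers of labels, the following are equivalent.

(i) $\sup_{\mathfrak F}\mathrm{Price}^*(r_0)\to0$ as $r_0\to\infty$.

(ii) For every $\kappa>1$, $\sup_{\mathfrak F}\omega(s,\kappa)\to0$ as $s\to\infty$.

The necessity of (ii) uses general losses. We do not claim it for the 0-1 loss alone.

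### 4.4 Small radii

Theorem 4(c) is uninformative when $r_0\le25\Delta$. If confusion between classes is sparse, a multiplicative guarantee holds down to radius zero.

**Proposition 9.** Consider balanced classification in which each $P_y$ is mutually singular with all but at most $D\ge1$ of the other class-conditionals. There is a randomised classifier $h$ such that, for every classifier $g$ and every nonempty permutation-invariant set $\Pi$ of label distributions,
$$\sup_{\pi\in\Pi}\sum_y\pi_y\ell_y(h)\le(1+2\sqrt D)\sup_{\pi\in\Pi}\sum_y\pi_y\ell_y(g).$$
In general, the factor cannot be less than $\sqrt D/2$, even for the two KL radii $0$ and $\infty$.

## 5 Discussion and future work

A single classifier can compete with all sufficiently large radii whenever individual inputs reveal the magnitude of the shift. Assumption 1 is a simple sufficient condition, and under it the worst-case price has order $\min\{1,\sqrt{\Delta/r_0}\}$.

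The results have limits. For balanced labels, all radii beyond $\log L$ are equivalent. Theorem 4(c) is therefore useful only when $\log L$ is much larger than $\Delta$, and it gives no numerical explanation of the ImageNet experiments of Zhang et al. (2021). Our lower bounds likewise use very many labels, and the exact price for a given $L$ remains open. Finally, our predictor is randomised and generally lies outside $\mathcal H$, and we do not address the cost of training its experts.

## A Related problems

**Simultaneous optimisation.** Approximating many symmetric objectives with one solution is a classical topic in scheduling and resource allocation (Azar et al., 2004; Goel and Meyerson, 2006). The guarantees there are multiplicative. Proposition 9 combines a truncation of the likelihoods with the minimum-norm argument of Fujishige (1980).

**Minimax regret.** Agarwal and Zhang (2022) minimise regret against the best model for each test distribution. Our comparator knows only the radius. The mixture that gives the upper bound in Theorem 6(b) is the pricing rule of Bergemann and Schlag (2008), with accuracy in the role of price.

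**Shifted partitions.** The rounding in Algorithm 1 and the averaging over nested sets in Appendix G are forms of the shifting technique of Hochbaum and Maass (1985).

## B Proofs of Lemmas 1–3

**Lemma 1.** By Jensen's inequality,
$$\langle\pi,f\rangle-\mathrm{KL}(\pi\|p)=\sum_{y:\pi_y>0}\pi_y\log\frac{p_ye^{f_y}}{\pi_y}\le\log\langle p,e^f\rangle.$$
Taking $f=\log(1/p(B))\mathbf 1_B$ gives the second claim of (a).

Convexity of KL divergence makes each $r\mapsto R_r(g)$ concave, and an infimum of concave functions is concave. Monotonicity is immediate. Finally, $V(r+u)-V(r)\le u(V(r)-V(0))/r\le u/r$. ∎

**Lemma 2.** Let $i=\iota(T)$. The case $i=0$ is trivial. Otherwise $s_{i-1}\le T$, so for every $g\in\mathcal H$ the set $A=\{y:\ell_y(g)>(i-1)/W\}$ has $p(A)\ge e^{-T}$. The distribution $p(\cdot\mid A)$ has divergence at most $T$ from $p$. Hence $V(T)\ge(i-1)/W$. ∎

**Lemma 3.** The matrix $C$ is nonnegative with row sums at most one. Therefore $w=\sum_{k\ge0}(C/4)^ku\ge u$ and $Cw=4(w-u)\le4w$.

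Since $B_W$ is empty, $\langle p,u\rangle\le W+1$. Assumption 1 gives $p^\top C\le p^\top$. Even the weaker inequality $p^\top C\le2p^\top$ implies
$$\langle p,w\rangle\le\langle p,u\rangle+\tfrac12\langle p,w\rangle,\qquad\text{and so}\qquad\langle p,w\rangle\le2W+2.\tag{1}$$

Because $\langle q(x),w\rangle\ge q_y(x)w_y$, we have
$$\mathbb E_y(z_y-Z(X))_+\le\mathbb E_y\log(1/q_y(X))\le\Delta.\tag{2}$$
For the other direction, use $(\log v)_+\le v/e$:
$$\mathbb E_y(Z(X)-z_y)_+\le\frac{(Cw)_y}{e\,w_y}\le\frac4e<2.\qquad∎$$

## C Proof of Theorem 4

Write $\lceil z\rceil_U$ for the least point of $U+W\mathbb Z$ that is at least $z$. Then $\lceil z\rceil_U-z$ is uniform on $[0,W)$, and
$$\Pr(\lceil z\rceil_U\ne\lceil z'\rceil_U)=\min\{1,|z-z'|/W\}.$$

Fix $y$ and put $I_y=\iota(\lceil z_y\rceil_U)$. This index depends on $U$ but not on $X$. The algorithm uses $g_{I_y}$ unless $Z(X)$ and $z_y$ round differently. Since losses lie in $[0,1]$,
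$$\ell_y(h)\le\mathbb E_U\,\ell_y(g_{I_y})+d_y,\qquad d_y=\mathbb E_y\min\{1,|Z(X)-z_y|/W\}.\tag{3}$$
Lemma 3 gives $d_y\le(\Delta+2)/W$.

Since $w\ge u$, we have $z_y\ge0$, and $y\in B_i$ implies $z_y\ge s_i$. But $s_{I_y}>z_y$, so $y\notin B_{I_y}$ and
$$\ell_y(g_{I_y})\le I_y/W.\tag{4}$$

**(a)** Lemma 2 and concavity give $\mathbb E_U I_y/W\le V(z_y+W/2)+1/W$. Therefore
$$\ell_y(h)\le V(z_y+W/2)+(\Delta+3)/W.$$
This settles $r=\infty$. If $\mathrm{KL}(\pi\|p)\le r<\infty$, then Lemma 1(a) and (1) give
$$\langle\pi,z\rangle\le r+\log(2W+2)\le r+W/2,$$
where the last step uses $W\ge5$. Average the per-class bound over $\pi$ and apply concavity and monotonicity of $V$.

**(b)** We may assume $t<1$. Let $i=\lceil Wt\rceil$. The choice of $g_i$ gives $p(B_i)\le p\{y:\ell_y(g)>t\}$.

If $z_y+W\le s_i$, then $I_y\le i$ for every $U$. In that case (3) and (4) give $\ell_y(h)\le t+(\Delta+3)/W$. By Markov's inequality, the remaining labels have mass at most $(2W+2)e^Wp(B_i)\le e^{2W}p(B_i)$. There are no such labels if $B_i$ is empty.

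**(c)** The claim is trivial if $r_0<25\Delta$. Otherwise $2\sqrt{\Delta r_0}\le W\le3\sqrt{\Delta r_0}$. Part (a) and Lemma 1(b) bound the gap by $W/r_0+4\Delta/W\le5\sqrt{\Delta/r_0}$. ∎

## D Proof of Theorem 5

Let $\eta$ be the square root in the statement. We may assume $\eta<1/4$. Hats denote empirical quantities, and $u,w,z,Z$ now refer to the empirical algorithm. We use three events.

*Risk estimates.* By Hoeffding's inequality, all the estimates $\hat\ell_y(g)$ are within $\eta$ of their means, except with probability $2L|\mathcal H|e^{-2m\eta^2}$. On this event $\hat V\le V+\eta$.

*Total weight.* For each $y'$, the quantity $m\sum_y\hat C_{yy'}$ is a sum of independent $[0,1]$-valued variables, with total mean at most $m$. By the Chernoff bound, $p^\top\hat C\le2p^\top$ except with probability $Le^{-m/3}\le Le^{-2m\eta^2}$. On this event (1) holds.

*Variation within a class.* Fix $y$. Condition on all the data except the second batch of class $y$. The equations $w=u+\hat Cw/4$ with indices other than $y$ give
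$$w_{-y}=(I-\hat C_{-y,-y}/4)^{-1}\big(u_{-y}+\hat C_{-y,y}\,w_y/4\big).$$
The inverse is nonnegative, and row $y$ of $\hat C$ does not appear. Hence $w=a+w_yb$ for nonnegative vectors $a,b$ that are fixed by the conditioning.

Put $A(x)=\langle q(x),a\rangle$ and $G(x)=\langle q(x),b\rangle$. Then
$$e^{Z(x)-z_y}=A(x)/w_y+G(x).$$
The mean of this expression over the second batch of class $y$ is $(\hat Cw)_y/w_y\le4$.

The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) says that an empirical distribution function based on $m$ points is uniformly $\eta$-accurate, except with probability $2e^{-2m\eta^2}$. Apply it to $A(X)$ and $G(X)$. Markov's inequality for the empirical distribution then gives, for every $v>0$,
$$P_y(e^{Z-z_y}>v)\le P_y(A>vw_y/2)+P_y(G>v/2)\le8/v+2\eta.$$
Uniformity in the threshold is what allows $w_y$ to depend on the batch. This bound holds for all $y$ except with probability $4Le^{-2m\eta^2}$.

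The three failure probabilities sum to at most $\delta$. Inequality (2) holds for any positive weights, so outside the failure events
$$d_y\le\frac\Delta W+\frac1W\int_0^WP_y(Z-z_y>t)\,dt\le\frac{\Delta+1+\log8}W+2\eta.$$
Lemmas 1 and 2 and inequality (4) apply to the empirical risks. Substituting in (3) gives
$$\ell_y(\hat h)\le V(z_y+W/2)+(\Delta+5)/W+4\eta.$$
Average over $\pi$ as in Appendix C. ∎

## E Proof of Theorem 6

Several constructions use *graph problems*. The labels are the vertices of a graph, and $p$ is uniform. Each edge is an input point that receives mass only from its two endpoints. Each class puts its remaining mass on a private point. A class *wins* an edge if it is predicted there. The explicit classifiers below are correct on all private points.

### E.1 Part (a)

**Construction.** Set
$$D=\lfloor e^\Delta\rfloor,\quad r=\max\{r_0,16\log D\},\quad K=\lfloor\sqrt{r/\log D}\rfloor,\quad\rho=1+1/K.$$
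Then $D\ge2$, $\Delta/2\le\log D\le\Delta$ and $K\ge4$.

Take a complete $D$-ary tree with levels $0,\dots,N$, where level $0$ holds the leaves and $N>8K$ is large. Every non-root class gives mass $1/4$ to the edge to its parent. A class at level $k\ge1$ gives mass $c_k/D$ to each edge to a child, where
$$c_k=\alpha:=\frac1{4\rho}\quad(k\le8K),\qquad c_k=\beta:=\frac\rho4\quad(k>8K).$$

Let $S$ be the set of tree classes, and $S'$ the set of those above level $8K$. Add isolated classes until $L=|S|\lfloor e^rD^{-K-1}\rfloor$. This is possible because $r\ge K^2\log D$. With $a=\log(L/|S|)$ and $b=8K\log D$, we have
$$r-(K+2)\log D\le a\le r-(K+1)\log D,\qquad p(S)=e^{-a},\qquad p(S')\le e^{-a-b}.$$

On each edge, the parent's posterior is at least $1/(1+\rho D)\ge D^{-2}$, and the child's is at least $1/2\ge1/D$. So every class has log-loss at most $(2\cdot\frac5{16}+\frac14)\log D\le\Delta$.

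**Two specialised classifiers.** Letting parents win every edge shows that $V(\infty)\le1/4$.

If children win every edge, the risk vector is at most $\alpha\mathbf 1_S+(\beta-\alpha)\mathbf 1_{S'}$. For $\mathrm{KL}(\pi\|p)\le r$, Lemma 1(a) with $f=a\mathbf 1_S+b\mathbf 1_{S'}$ gives
$$a\pi(S)+b\pi(S')\le r+\log3\le a+(K+4)\log D\le a+b/4.$$
Thus $\pi(S')\le1/4+(a/b)(1-\pi(S))$. Moreover,
$$\frac{\beta-\alpha}\alpha\cdot\frac ab\le\frac3K\cdot\frac{(K+1)^2}{8K}\le1.$$
The risk under $\pi$ is therefore at most $\alpha\pi(S)+(\beta-\alpha)/4+\alpha(1-\pi(S))$. Hence
$$V(r)\le\frac{3\alpha+\beta}4\le\frac14-\frac1{12K}.$$

**No classifier matches both.** Fix $h$. Let $x_k$ be its average probability of predicting the child on the edges between levels $k-1$ and $k$. Its average risk on level $k$ satisfies
$$\bar\ell_k\ge c_kx_k+\tfrac14(1-x_{k+1}),$$
where the first term is omitted for $k=0$ and the second for $k=N$.

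Let $\mu$ be the probability vector on levels with $\mu_k\propto\rho^{-|k-8K|}$. Then $\mu_kc_k=\mu_{k-1}/4$, so the $x_k$ cancel and
$$\sum_k\mu_k\bar\ell_k\ge(1-\mu_N)/4.$$
Since $\sum_{j\in\mathbb Z}\rho^{-|j|}=2K+1$ and $\rho^{-8K}\ge e^{-8}$, the weight $\theta=\sum_{k\le K}\mu_k$ is at least $e^{-8}/2$.

Level $k$ contains at least $|S|D^{-k-1}$ classes. For $k\le K$, the uniform distribution on that level therefore has divergence at most $r$, and $\bar\ell_k\le R_r(h)$. For all $k$ we have $\bar\ell_k\le R_\infty(h)$. It follows that
$$\theta\big(R_r(h)-V(r)\big)+(1-\theta)\big(R_\infty(h)-V(\infty)\big)\ge\frac\theta{12K}-\frac{\mu_N}4.$$
For large $N$, the right side is at least $e^{-8}/(25K)$. Finally, $1/K\ge\min\{1/4,\sqrt{\Delta/(2r_0)}\}$. ∎

### E.2 Part (b)

**Upper bound.** Fix $\varepsilon>0$ and $t\ge0$, and consider the closure of the set of risk vectors of $\mathcal H$. For each $r$ with $V(r)\le t$, the vectors in this closure with $R_r\le t$ form a nonempty compact set. These sets are nested, so they have a common point. Hence some $g^t\in\mathcal H$ satisfies $R_r(g^t)\le t+\varepsilon$ whenever $V(r)\le t$. If there is no such $r$, choose $g^t$ arbitrarily.

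Draw $v$ with density $1/v$ on $[1/e,1]$. Round $1-v$ up to a multiple $t$ of $\varepsilon$, and predict with $g^t$. By convexity of $R_r$, this mixture $h$ satisfies
$$R_r(h)\le1-\mathbb E\big[v\,\mathbf 1\{v\le1-V(r)\}\big]+2\varepsilon\le V(r)+1/e+2\varepsilon$$
for every $r$.

**Lower bound.** Let $\varepsilon=1/n$ for a large integer $n$, and let $J=\lfloor(e-1)n\rfloor$. We form groups of classes indexed by $0,\dots,J$. Assign the whole circle $\mathbb R/\mathbb Z$ to group $0$, and the arc $[(j-1)\varepsilon,j\varepsilon)$ modulo one to group $j\ge1$. If group $j$ has $N_j$ classes, its $i$th class is uniform on the product of its arc with $[(i-1)/N_j,i/N_j)$.

Choose rational group masses $e^{-\sigma_j}$ in order, with total less than one. Make them small enough that $\sigma_j\ge r_0$ and that the groups after $j$ have total mass at most $\exp(-(\sigma_j+1)/\varepsilon)$. Take $L$ to be a common denominator, and fill the remaining labels with isolated classes. By Lemma 1(a), an adversary of radius $\sigma_j$ puts mass at most $\varepsilon$ on the groups after $j$.

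Put $v_j=1/(1+j\varepsilon)$ and consider the following classifier. At each input, give probability $v_j$ to each class in groups $1,\dots,j$ whose support contains it, and give the rest to the class from group $0$. This is feasible: at most two of those arcs cover a point, and two do so only if $j\varepsilon>1$, when $v_j<1/2$. Every class in groups $0,\dots,j$ then has accuracy $v_j$, since $1-j\varepsilon v_j=v_j$. Thus $V(\sigma_j)\le1-v_j+\varepsilon$.

Now let $h$ be any classifier, with gap $\gamma$ and average accuracy $a_j$ on group $j$. Integrating its prediction probabilities gives $a_0+\varepsilon\sum_{j\ge1}a_j\le1$. Also $R_{\sigma_j}(h)\ge1-a_j$, so $a_j\ge v_j-\varepsilon-\gamma$. Combining these inequalities,
$$\gamma+\varepsilon\ge\frac{\varepsilon\sum_{j=1}^Jv_j}{1+J\varepsilon}\ \longrightarrow\ \frac1e\int_0^{e-1}\frac{dt}{1+t}=\frac1e\qquad(n\to\infty).\qquad∎$$

## F Proof of Theorem 7

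**Construction.** We use a graph problem. On every parent–child edge, the parent has mass $1/6$ and the child has mass $1/3$. There are two kinds of component.

- A *chain* has two *heads*, joined by an edge to which each gives mass $2/3$. From each head descends a path of $N$ parent–child edges.
- The *tree* is a complete $4$-ary tree of depth $20N$.

Take one tree and many chains. Let $B$ consist of the heads and the tree classes. Choose $N$, and then the number of chains, so that $p(B)\le\exp(-30(r_0+1))$. Every nonzero posterior is at least $1/3$, so Assumption 1 holds with $\Delta=\log3$.

If parents win and the heads share their edge equally, all risks are at most $1/3$. If children win, all risks outside $B$ are at most $1/6$. Lemma 1(a) therefore gives
$$V(\infty)\le1/3,\qquad V(r_0)\le1/6+1/30=1/5.$$

The uniform distribution on the chain classes has divergence at most $\log2\le r_0$. It thus suffices to show that every DRO minimiser satisfies one of the following:

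- (A) the root of the tree has risk at least $2/3$;
- (B) every chain class has risk at least $3/10$.

**The minimisers.** If $s=0$, children win every edge, which gives (A). For $0<s<\infty$, KL duality (Ahmadi-Javid, 2012) states that
$$R_s(h)=\min_{\lambda\ge0}\Big\{\lambda s+\lambda\log\sum_yp_ye^{\ell_y(h)/\lambda}\Big\},$$
where the value at $\lambda=0$ is $\max_y\ell_y(h)$. Fix a $\lambda$ that attains this minimum for a minimiser $h$ of $R_s$. Then $h$ minimises $\max_y\ell_y$ if $\lambda=0$, and $\sum_ye^{\ell_y/\lambda}$ if $\lambda>0$. The first case also covers $s=\infty$.

*Case $\lambda=0$.* All risks are at most $1/3$. The two heads of a chain together lose at least $2/3$ on their common edge. So each loses exactly $1/3$ there, and must win the edge to its child outright. That child then loses $1/3$, and must win the next edge. Induction gives (B).

*Case $\lambda>0$.* The objective is strictly convex in the risk vector, and the set of risk vectors is convex. So the optimal risk vector is unique and respects the symmetries of the problem. In particular, each head has risk at least $1/3$, and risks in the tree depend only on depth.

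By first-order optimality, at each point $x$ the classifier predicts only labels that maximise $e^{\ell_y(h)/\lambda}P_y(\{x\})$. Put $\vartheta=\lambda\log2$. On an edge with parent $y$ and child $y'$, the parent wins outright if $\ell_y-\ell_{y'}>\vartheta$, and the child wins outright if $\ell_y-\ell_{y'}<\vartheta$. Hence
$$\ell_{y'}\ge\min\{1/3,\ \ell_y-\vartheta\}\ \text{ in a chain},\qquad\ell_y\ge\min\{2/3,\ \ell_{y'}+\vartheta\}\ \text{ in the tree}.$$
All chain risks are therefore at least $1/3-N\vartheta$, and the root's risk is at least $\min\{2/3,20N\vartheta\}$. If $N\vartheta\le1/30$, then (B) holds. Otherwise (A) holds. ∎

## G Proof of Theorem 8

We use the identity
$$1-\mathrm{TV}(P_\pi,P_{\pi'})=\min_{0\le\phi\le1}\big\{\mathbb E_\pi\phi+\mathbb E_{\pi'}(1-\phi)\big\}.\tag{5}$$

### G.1 (i) implies (ii)

Fix $\pi,\pi'$ as in the definition of $\omega(s,\kappa)$. Put
$$B=\operatorname{supp}\pi',\qquad f_y=\big(\log(\pi_y/p_y)\big)_+\in[0,s],\qquad\gamma=\tfrac12(1-1/\kappa).$$
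Consider two actions. Action 1 has loss $1$ for $y\in B$, and $f_y/(\kappa s)$ otherwise. Action 2 has constant loss $1-\gamma=1/\kappa+\gamma$. Let $\mathcal H$ consist of the two constant predictors, and let $r=\max\{r_0,\mathrm{KL}(\pi\|p)\}$.

Action 2 gives $V(\infty)\le1-\gamma$. Apply Lemma 1(a) to $\kappa s$ times the loss of action 1. Its exponential moment is at most $p(B)e^{\kappa s}+\sum_y\max\{p_y,\pi_y\}\le3$. Since $\mathrm{KL}(\pi\|p)\le\langle\pi,f\rangle$,
$$V(r)\le\frac{r+\log3}{\kappa s}\le\frac{\langle\pi,f\rangle}{\kappa s}+\frac{r_0+2}s.$$

If $h$ takes action 2 with probability $\phi(x)$, then evaluating it under $\pi$ and $\pi'$ gives
$$R_r(h)\ge\frac{\langle\pi,f\rangle}{\kappa s}+\gamma\,\mathbb E_\pi\phi,\qquad R_\infty(h)\ge1-\gamma+\gamma\,\mathbb E_{\pi'}(1-\phi).$$
Add the two gaps and use (5):
$$2\,\mathrm{Price}^*(r_0)\ge\gamma\,\omega(s,\kappa)-(r_0+2)/s.$$
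Taking $r_0=\sqrt s$ and letting $s\to\infty$ proves (ii).

### G.2 (ii) implies (i)

Fix an integer $W\ge5$. Let $N=W^2$, and choose $\kappa$ with $\kappa^N=1+1/W$. By (ii), there is $s_*>0$ such that $\omega(s,\kappa)\le1/N$ for all $s\ge s_*$, throughout $\mathfrak F$. Fix a member of $\mathfrak F$, a loss and a model class. Define $g_i,B_i,s_i,\iota$ as in Section 3.1. These definitions and Lemma 2 do not use Assumption 1.

**One test.** Suppose that $B\ne\emptyset$ and $p(B)\le e^{-\kappa s}$, with $s\ge s_*$. The vectors $(\mathbb E_y\phi)_y$, for $0\le\phi\le1$, form a convex set that is compact by weak-* compactness. The minimax theorem and (5) therefore give a test $\phi$ with
$$\max_{\pi\le e^sp}\mathbb E_\pi\phi+\max_{y\in B}\mathbb E_y(1-\phi)\le1/N.$$
The set $B'=\{y:\mathbb E_y\phi>1/N\}$ contains $B$. Also $p(B')<e^{-s}$, since otherwise $\pi=p(\cdot\mid B')$ would violate the display.

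**Adding one expert.** Suppose that $2s_*\le s_i<\infty$. Apply the preceding step with $s=s_i/\kappa^k$, for $k=1,\dots,N$. This yields sets $B_i=A_0\subseteq\dots\subseteq A_N=:B_i^+$ and tests $\phi_k$ such that $p(B_i^+)\le\exp(-s_i/\kappa^N)$ and
$$\mathbb E_y\phi_k\ge1-1/N\quad(y\in A_{k-1}),\qquad\mathbb E_y\phi_k\le1/N\quad(y\notin A_k).$$

Given a predictor $h'$, define $h''$ as follows. Draw $k$ uniformly from $[N]$, then follow $h'$ with probability $\phi_k(x)$ and $g_i$ otherwise.

Fix $y$. Conditionally on $k$, the risk is at most $\ell_y(h')+1/N$ if $y\in A_{k-1}$. It is at most $i/W+1/N$ if $y\notin A_k$. At most one value of $k$ falls in neither case. Hence
$$\ell_y(h'')\le\max\{\ell_y(h'),i/W\}+2/N\ \text{ for all }y,\qquad\ell_y(h'')\le i/W+2/N\ \text{ for }y\notin B_i^+.$$
If $s_i=\infty$, the same conclusions hold with $h''=g_i$ and $B_i^+=\emptyset$.

**Adding all experts.** Start with $g_W$, and add the experts $i=W-1,W-2,\dots$ for as long as $s_i\ge2s_*$. There are at most $W$ steps. So the final predictor $h$ satisfies
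$$\ell_y(h)\le i/W+2/W\qquad\text{whenever }s_i\ge2s_*\text{ and }y\notin B_i^+.$$

Set
$$z_y=\log\Big(1+\sum_{i:\,2s_*\le s_i<\infty}\mathbf 1_{B_i^+}(y)\,e^{s_i/\kappa^N}\Big).$$
Then $\langle p,e^z\rangle\le W+1$. The index $i=\iota(\kappa^Nz_y+2s_*)$ has $s_i\ge2s_*$ and $s_i>\kappa^Nz_y$, so $y\notin B_i^+$. By Lemma 2,
$$\ell_y(h)\le V(\kappa^Nz_y+2s_*)+3/W.$$
For finite $r>0$, both parts of Lemma 1 now give
$$R_r(h)\le V\big(\kappa^N(r+\log(W+1))+2s_*\big)+\frac3W\le V(r)+\frac4W+\frac{2\log(W+1)+2s_*}r.$$
At $r=\infty$, the gap is at most $3/W$. These bounds are uniform over $\mathfrak F$, losses and model classes. Let $r_0\to\infty$ and then $W\to\infty$. Since $\mathrm{Price}^*\ge0$, this proves (i). ∎

## H Proof of Proposition 9

Write $F(v)=\sup_{\pi\in\Pi}\langle\pi,v\rangle$. This function is symmetric, monotone and sublinear. We use two facts about nonnegative vectors from majorisation theory (Marshall et al., 2011):

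- If $\sum_y(v_y-t)_+\le\sum_y(v'_y-t)_+$ for all $t\ge0$, then $F(v)\le F(v')$.
- If $Q$ is doubly substochastic, then $F(Qv)\le F(v)$.

Let $f_y$ be the density of $P_y$ with respect to $\nu=\sum_yP_y$. Put $M=\max_yf_y$ and $S(x)=\{y:f_y(x)\ge M(x)/\sqrt D\}$. For a classifier $g$ that predicts $y$ with probability $g_y(x)$, define
$$\tilde\ell_y(g)=\int M(x)\,\mathbf 1\{y\in S(x)\}\,(1-g_y(x))\,d\nu(x),\qquad b_y=P_y\{y\notin S(X)\}.$$
Then, coordinatewise, $\ell(g)\le\tilde\ell(g)+b$ and $\tilde\ell(g)\le\sqrt D\,\ell(g)$.

The vectors $\tilde\ell(g)$ form a compact convex set. Let $h$ minimise their Euclidean norm. By first-order optimality, at almost every $x$ it predicts only labels that maximise $\tilde\ell_y(h)\mathbf 1\{y\in S(x)\}$.

For $t\ge0$, let $A=\{y:\tilde\ell_y(h)>t\}$. Whenever $S(x)$ meets $A$, the classifier $h$ predicts within $S(x)\cap A$. So $h$ minimises $\sum_{y\in A}\tilde\ell_y$, and for every $g$,
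$$\sum_y(\tilde\ell_y(h)-t)_+\le\sum_{y\in A}(\tilde\ell_y(g)-t)\le\sum_y(\tilde\ell_y(g)-t)_+.$$
Hence $F(\tilde\ell(h))\le F(\tilde\ell(g))\le\sqrt D\,F(\ell(g))$.

It remains to bound $b$. Write $y'\sim y$ if $y'\ne y$ and $P_y,P_{y'}$ are not mutually singular. At $P_y$-almost every $x$ with $y\notin S(x)$, a label $y'$ attaining $M(x)$ satisfies $y'\sim y$ and $f_y<f_{y'}/\sqrt D$. Since $1\le(1-g_y)+(1-g_{y'})$, integration gives
$$b_y\le\ell_y(g)+\frac1{\sqrt D}\sum_{y'\sim y}\ell_{y'}(g).$$
The adjacency matrix of $\sim$, divided by $D$, is doubly substochastic. Thus $F(b)\le(1+\sqrt D)F(\ell(g))$. Adding the two bounds gives the factor $1+2\sqrt D$.

For the lower bound, take the graph problem on a star with $D$ leaves. The centre gives mass $1/D$ to each edge, and each leaf gives mass $1/\sqrt D$ to its edge. Letting the leaves win gives $R_0=1/L$, and letting the centre win gives $R_\infty=1/\sqrt D$. For any classifier, either the centre has risk at least $1/2$, or the leaves' risks sum to at least $\sqrt D/2$. It therefore loses a factor of at least $\sqrt D/2$ at one of the two radii. ∎
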